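\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Bandwidth updating in Gaussian-kernel MM algorithms for nonparametric mixtures: the normal reference rule can oscillate forever, while a Fisher information rule converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study MM algorithms that fit a nonparametric finite mixture by maximizing a likelihood smoothed with Gaussian kernels. Their descent property is known for fixed bandwidths, and Levine (2025) asked whether his algorithm still converges when the bandwidth matrices are re-estimated at each iteration. For the normal reference rule the answer is negative. In every dimension $d\ge2$ we construct a smooth mixture of two components with disjoint supports such that, with probability tending to one as the sample size grows, the algorithm started at the true labels passes two small clusters between the components forever. For $d\ge3$ the example is an identifiable mixture of product densities. The proof shows that the iterations follow a replicator equation. Any such equation with $N$ populations, two strategies and affine payoffs can be approximated in this way when $d>N$. The algorithm for conditionally independent marginals with Silverman's rule also fails to converge, from a suitable starting partition, on an open set of samples of every large size. On the positive side, we give a rule that replaces the covariance matrix by a regularized inverse Fisher information. Combined with step halving, it decreases a single penalized objective, and the whole sequence of weights and bandwidths converges for every sample.
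\end{abstract}

\noindent\textbf{\textit{Keywords---}} Finite density mixture, MM algorithm, smoothed likelihood, bandwidth selection, replicator equation

\section{Introduction}

Let $x_1,\ldots,x_n\in\bR^d$ be observations from the finite mixture
\begin{equation}\label{model}
g(x)=\sum_{j=1}^m\lambda_jf_j(x),
\end{equation}
in which $m$ is given, the $\lambda_j$ are unknown probabilities, and the densities $f_j$ have no parametric form. Much of the literature takes each $f_j$ to be the product of its marginals $f_{jk}$. Such a representation is unique if $d\ge3$ and $f_{1k},\ldots,f_{mk}$ are linearly independent for every $k$ \cite[Theorem 8]{AMR}. Dependent marginals have been handled through blocks of coordinates \cite{CH} and through copulas \cite{LM,Levine}.

The usual estimation procedures alternate between weighting the observations and forming weighted kernel density estimates \cite{BCH09}. Levine, Hunter and Chauveau \cite{LHC} found a version that is an MM algorithm for a smoothed likelihood. Its descent property was sharpened in \cite{ZH}, and rates for the associated estimator appear in \cite{DLM}. Levine \cite{Levine} obtained a monotone algorithm for dependent marginals by smoothing the joint densities.

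These descent results hold the bandwidths fixed. That is an awkward restriction, because a suitable bandwidth depends on the size and spread of a component, which are unknown at the start. It is therefore common to recompute the bandwidths from the current weights, typically by a normal reference rule \cite{BCH11,CHL,CH}. For mixtures with known proportions, \cite{YLQ} report fast convergence of a similar scheme in experiments. Already in \cite{LHC} it is noted that updating forfeits the descent guarantee. The concluding section of \cite{Levine} asks how much monotonicity is lost, how the loss depends on the selection mechanism and, above all, whether the algorithm converges nonetheless. We know of no earlier answer to these questions.

Our main result, Theorem \ref{thm:cycle}, is that the algorithm of \cite{Levine}, with Gaussian kernels and the normal reference rule, need not converge in any dimension $d\ge2$. The failure cannot be attributed to a small sample, to overlap or to a poor start. The data come from one fixed smooth density, its two components have disjoint supports, the algorithm starts at the true labels, and the probability of failure tends to one. For $d\ge3$ the density also satisfies the identifiability condition above. Each component of the example contains a small separate cluster, and each of the four ways of allocating these two clusters takes up about a quarter of the iterations. It follows that no continuous objective functional decreases strictly at every non-trivial step.

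Behind the example is a description of the large-sample dynamics by a replicator equation. Theorem \ref{thm:universal} shows that the coefficients of this equation can be arbitrary once $d$ exceeds the number of small clusters. Theorem \ref{thm:product} gives non-convergence, on an open set of samples of every large size, for the algorithm of \cite{LHC} with Silverman's rule. Finally, adaptation does not have to be abandoned. Theorem \ref{thm:converge} provides a rule based on Fisher information that is monotone for a penalized smoothed likelihood. Under this rule the weights and bandwidths converge for every sample and every block structure.

The proofs borrow several established ideas. We use de Bruijn's identity \cite{Stam}, the {\L}ojasiewicz argument for descent methods \cite{Loj,AMA}, and the relative entropy method \cite{Yau}. Replicator equations, their product-form Lyapunov functions and their boundary cycles are classical \cite{HS}, as is the comparison of a recursion with a flow through pseudo-trajectories \cite{BH}. Results in the spirit of Theorem \ref{thm:universal} are known for learning in games \cite{AFP}.

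Section \ref{sec:algo} describes the algorithms and quantifies the loss of monotonicity. Section \ref{sec:conv} proves convergence under the new rule. Section \ref{sec:fail} treats the normal reference rule, and Section \ref{sec:product} treats conditionally independent marginals. The last section discusses the scope of the results.

\section{Algorithm}\label{sec:algo}

\subsection{General algorithm}

Split the coordinates into blocks indexed by $b$, and let $x_{ib}$ be the corresponding part of $x_i$. Write $K_H$ for the centered normal density with covariance matrix $H$, and $P_n$ for the empirical measure and for averages with respect to it. A \emph{weight array} $w=\{w_j(x_i)\}$ satisfies $w_j\ge0$, $\sum_jw_j=1$ and $\lambda_j:=P_nw_j>0$. Given $w$ and bandwidth matrices $H=\{H_{jb}\}$, put
\[
f_{jb}(u)=\frac1{n\lambda_j}\sum_{i=1}^nw_j(x_i)K_{H_{jb}}(u-x_{ib}),\qquad
\cN_jf_j(x_i)=\exp\sum_b(K_{H_{jb}}*\log f_{jb})(x_{ib}).
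\]
The negative smoothed log-likelihood and the MM update of the weights are
\begin{equation}\label{update}
l(w,H)=-P_n\log Z,\qquad w_j'=\frac{\lambda_j\cN_jf_j}{Z},\qquad\text{where } Z=\sum_j\lambda_j\cN_jf_j .
\end{equation}

\begin{remark}
With $d$ one-dimensional blocks, \eqref{update} is the algorithm of \cite{LHC}. With one block it is the sample form of the MM step of \cite[Lemma 2.1]{Levine}, in which probabilities and densities are computed from the same weights. The algorithm listings in \cite{Levine} refresh the probabilities before the densities; we work with the step of that lemma. The copula parameters in \cite{Levine} are read off the fitted densities and do not feed back into the iteration.
\end{remark}

For a non-negative function $\rho$, not necessarily of unit mass, the entropy and the Fisher information matrix are
\[
\cE(\rho)=-\int\rho\log\rho,\qquad \cJ(\rho)=\int\frac{\nabla\rho\,\nabla\rho^{T}}{\rho}.
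\]
Recall that $v^T\cJ(\rho)v=\sup_{\chi\in C_c^\infty}\int(-2\partial_v\chi-\chi^2)\rho$, and that these suprema are finite for all $v$ exactly when $\sqrt\rho$ lies in the Sobolev space $W^{1,2}$. Thus $v^T\cJ v$ is lower semicontinuous under weak convergence, and convolution with a probability measure decreases $\cJ$. For a finite measure $\nu$ of compact support, de Bruijn's identity states that
\begin{equation}\label{debruijn}
\frac{d}{du}\cE(K_{H+uB}*\nu)=\tfrac12\tr\{B\,\cJ(K_{H+uB}*\nu)\}.
\end{equation}
Consequently, whenever $H\succeq H_0\succ0$,
\begin{equation}\label{sandwich}
\tfrac12\tr\{(H-H_0)\cJ(K_H*\nu)\}\le\cE(K_H*\nu)-\cE(K_{H_0}*\nu)\le\tfrac12\tr\{(H-H_0)\cJ(K_{H_0}*\nu)\}.
\end{equation}

Let $D(v|w)=P_n\sum_jv_j\log(v_j/w_j)$ and
\[
\Phi(w,H)=\sum_j\Big\{P_n(w_j\log w_j)-\lambda_j\log\lambda_j+\lambda_j\sum_b\cE(f_{jb})\Big\}.
\]
The next lemma gives the exact effect of a change of bandwidths. For unchanged bandwidths and one-dimensional blocks it is the identity of \cite[Proposition 3.2]{ZH}.

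\begin{lemma}\label{lem:loss}
Let $w'$ be the update of $(w,H)$. Then
\begin{equation}\label{descent}
\Phi(w',H)\le l(w,H)=\Phi(w,H)-D(w|w').
\end{equation}
Let $H'$ be any new bandwidths, let $w''$ be the update of $(w',H')$, and let $f^u_{jb}$ be computed from $w'$ and $H+u(H'-H)$. With $R=l(w,H)-\Phi(w',H)\ge0$,
\begin{equation}\label{loss}
l(w',H')-l(w,H)=-R-D(w'|w'')+\frac12\sum_{j,b}\lambda_j'\int_0^1\tr\{(H'_{jb}-H_{jb})\cJ(f^u_{jb})\}\,du .
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem, $-P_n(w_j\log\cN_jf_j)=\lambda_j\sum_b\cE(f_{jb})$. Substituting \eqref{update} into $D(w|w')$ therefore gives the equality in \eqref{descent}. Averaging $-\log Z=\log w_j'-\log\lambda_j-\log\cN_jf_j$ with the weights $w_j'$ gives
\[
R=\sum_j\lambda_j'\log\frac{\lambda_j'}{\lambda_j}+\sum_{j,b}\lambda_j'\int f^0_{jb}\log\frac{f^0_{jb}}{f_{jb}}\ge0 .
\]
Finally, $l(w',H')=\Phi(w',H')-D(w'|w'')$, and $\Phi(w',H')-\Phi(w',H)$ is computed from \eqref{debruijn}.
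\end{proof}

\subsection{Extended algorithm with updated bandwidths}

One iteration of the extended algorithm computes $w^{(t+1)}$ from $(w^{(t)},H^{(t)})$ by \eqref{update} and then chooses $H^{(t+1)}$ using $w^{(t+1)}$. For one block, the \emph{normal reference rule} is
\begin{equation}\label{NR}
H_j=\kappa_0(n\lambda_j)^{-\gamma}\Sigma_j .
\end{equation}
Here $\Sigma_j$ is the covariance matrix of the weighted sample $w_jP_n/\lambda_j$, $\kappa_0>0$ is a constant, and the usual exponent is $\gamma=2/(d+4)$ \cite{Silverman}. This rule updates both the scales of the kernel and the parameter of its Gaussian copula. For one-dimensional blocks, the weighted form of \emph{Silverman's rule} \cite{BCH11} is $H_{jk}=h_{jk}^2$, where
\begin{equation}\label{silverman}
h_{jk}=0.9\min\{\sigma_{jk},\mathrm{IQR}_{jk}/1.34\}(n\lambda_j)^{-1/5}
\end{equation}
is computed from the weighted standard deviation and interquartile range of coordinate $k$. Under these two rules $H^{(0)}$ is computed from $w^{(0)}$ in the same way, so the iteration acts on $w$ alone.

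According to \eqref{loss}, the likelihood responds to a bandwidth through $\lambda_j\cJ(f_{jb})$. This suggests basing the bandwidth on the same matrix. For each block fix constants $c,\epsilon>0$ and a matrix $S\succ0$, such as the pooled covariance matrix. Define, for $H\succ c\epsilon S$,
\[
\Pi(H)=-\frac c2\log\det(H-c\epsilon S)+\frac\epsilon2\tr(S^{-1}H).
\]
For a whole collection of bandwidths, $\Pi$ denotes the sum over $j$ and $b$. The \emph{information rule} treats each pair $(j,b)$ as follows; we omit these indices on $H$.
\begin{enumerate}
\item From the new weights and the current bandwidth $H$, compute $J=\lambda_j\cJ(f_{jb})$ and
\begin{equation}\label{info}
\widetilde H=c\,\{(J+\epsilon S^{-1})^{-1}+\epsilon S\}.
\end{equation}
This matrix minimizes the strictly convex function $\Omega(\cdot)=\frac12\tr(J\,\cdot)+\Pi(\cdot)$.
\item Replace $H$ by $H+u(\widetilde H-H)$. Here $u$ is the first of $1,\frac12,\frac14,\ldots$ for which $\lambda_j\cE(f_{jb})+\Pi(H)$ falls by at least $\frac u2\{\Omega(H)-\Omega(\widetilde H)\}$.
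\end{enumerate}

\begin{remark}
The inverse Fisher information of a normal density is its covariance matrix. For small $\epsilon$ and a normal $f_{jb}$, the target \eqref{info} is thus close to $c/\lambda_j$ times that matrix. It always lies between $c\epsilon S$ and $c(\epsilon+1/\epsilon)S$, so the choice of $c$ gives it any desired order in $n$. In a one-dimensional block the entropy is concave in $H$ by \eqref{sandwich}, and $u=1$ is always accepted.
\end{remark}

\section{Convergence of the sequences generated by the information rule}\label{sec:conv}

\begin{theorem}\label{thm:converge}
Take any sample, any $m$, any block structure, any weight array $w^{(0)}$ and any bandwidths $H^{(0)}_{jb}\succ c\epsilon S$. Under the information rule:
\begin{enumerate}
\item[(i)] $l(w^{(t)},H^{(t)})+\Pi(H^{(t)})$ is non-increasing;
\item[(ii)] the whole sequence $(w^{(t)},\lambda^{(t)},H^{(t)})$ converges, and $f_{jb}^{(t)}$ converges uniformly and in $L_1$ for each $j$ with $\lim_t\lambda_j^{(t)}>0$;
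\item[(iii)] after components of zero probability are discarded, the limit is a fixed point of the algorithm.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. In this section $C$ and $\kappa$ are positive constants that may depend on the sample and the starting point, but not on $t$. Put $\mu_j(i)=w_j(x_i)/(n\lambda_j)$, $\Lambda=\Phi+\Pi$, $\Lambda_t=\Lambda(w^{(t)},H^{(t)})$ and
\[
e_t=\big\|\sqrt{w^{(t+1)}}-\sqrt{w^{(t)}}\big\|+\|H^{(t+1)}-H^{(t)}\|.
\]

\begin{lemma}\label{lem:analytic}
The entropy of $f=\sum_i\mu(i)K_H(\cdot-x_i)$ is a real analytic function of the positive probability vector $\mu$ and of $H\succ0$.
\end{lemma}

\begin{proof}
With $y=H^{-1}u$ and $\beta_i=\mu(i)\exp(-x_i^TH^{-1}x_i/2)$, we have $f(u)=K_H(u)\sum_i\beta_ie^{y^Tx_i}$. Hence $\cE(f)$ is the sum of the elementary function $-\int f\log K_H$ and of
\[
-\sum_{i'}\mu(i')\int K_{H^{-1}}(y-H^{-1}x_{i'})\log\Big(\sum_i\beta_ie^{y^Tx_i}\Big)dy .
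\]
In a small complex neighborhood of a real point $(\mu,H)$, the real parts of the $\beta_i$ are bounded away from zero. There the logarithm is holomorphic and $O(1+|y|)$, and the Gaussian factor is holomorphic and $O(e^{-\kappa|y|^2})$. So the integral is holomorphic.
\end{proof}

\begin{lemma}\label{lem:decrease}
The bandwidths stay in a compact convex subset of the domain of $\Pi$, and the accepted steps satisfy $u\ge\kappa$. For $t\ge1$, both $w_j^{(t)}(x_i)$ and $w_j^{(t+1)}(x_i)$ lie in $[\kappa\lambda_j^{(t)},C\lambda_j^{(t)}]$, and $\Lambda_t-\Lambda_{t+1}\ge\kappa e_t^2$.
\end{lemma}

\begin{proof}
We have $0\preceq J\preceq\cJ(K_H)=H^{-1}\preceq(c\epsilon S)^{-1}$. All targets \eqref{info} therefore lie in a compact subset of the domain of $\Pi$. The bandwidths lie in the convex hull of this set and $H^{(0)}$.

It follows that $\kappa\le\cN_jf_j(x_i)\le C$, whatever the weights. So $w_j^{(t+1)}(x_i)$ and $\lambda_j^{(t+1)}$ are within constant factors of $\lambda_j^{(t)}$ for all $t\ge0$. This gives the bounds on the weights, and confines $\mu_j^{(t)}$, $t\ge1$, to a compact subset of the open simplex.

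On these compact sets $\Pi$ is strongly convex, so $\Omega(H)-\Omega(\widetilde H)\ge\kappa\|\widetilde H-H\|^2$. The entropy has bounded second derivatives by Lemma \ref{lem:analytic}. A step of length $u$ thus lowers $\lambda_j\cE(f_{jb})+\Pi(H)$ by at least $u\{\Omega(H)-\Omega(\widetilde H)\}-Cu^2\|\widetilde H-H\|^2$. Hence the halving stops at some $u\ge\kappa$, and the bandwidth steps lower $\Lambda$ by at least $\kappa\|H^{(t+1)}-H^{(t)}\|^2$. By \eqref{descent}, the weight step lowers $\Lambda$ by at least $D(w|w')\ge P_n\sum_j(\sqrt{w_j}-\sqrt{w_j'})^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converge}]
Part (i) follows from \eqref{descent}, since
\[
l(w',H')+\Pi(H')\le\Lambda(w',H')\le\Lambda(w',H)\le l(w,H)+\Pi(H).
\]

For (ii) we need coordinates in which $\Lambda$ remains analytic when a component vanishes. Put $\zeta_j=\sqrt{\lambda_j}$. Let $\mathcal M$ be the set of all $(\zeta,\mu,H)$ with $\zeta\in\bR^m$, each $\mu_j$ in the open simplex, $H$ in the domain of $\Pi$, and $\sum_j\zeta_j^2\mu_j(i)=1/n$ for all $i$. At each point some $\zeta_j$ is non-zero, and varying $(\zeta_j,\mu_j)$ shows that the constraint has a surjective differential. So $\mathcal M$ is an analytic manifold. By Lemma \ref{lem:analytic},
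\[
\Lambda=\sum_j\zeta_j^2\Big\{\sum_i\mu_j(i)\log(n\mu_j(i))+\sum_b\cE(f_{jb})\Big\}+\Pi(H)
\]
is analytic on $\mathcal M$. The iterates with $t\ge1$ lie in a compact subset of $\mathcal M$, so $\Lambda_t$ decreases to a finite limit $\Lambda_\infty$.

We claim that the gradient of $\Lambda$ on $\mathcal M$ at the $t$th iterate has norm at most $Ce_t$. For fixed $H$ and variations with $\sum_jdw_j=0$, differentiation gives
\[
d\Phi=P_n\sum_j\log(w_j/w_j')\,dw_j .
\]
A unit tangent vector has $|dw_j|\le C\zeta_j$. By Lemma \ref{lem:decrease}, $\zeta_j|\log(w_j/w_j')|\le C|\sqrt{w_j}-\sqrt{w_j'}|$. This bounds the derivative in $(\zeta,\mu)$.

The derivative in $H_{jb}$ is $\frac12J^{\rm old}+\nabla\Pi(H)$, where $J^{\rm old}$ is computed like $J$ but from $w^{(t)}$. Since $\frac12J=-\nabla\Pi(\widetilde H)$, this derivative equals
\[
\tfrac12(J^{\rm old}-J)+\nabla\Pi(H)-\nabla\Pi(\widetilde H).
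\]
The difference of gradients is $O(e_t)$ because $u\ge\kappa$. The matrix $\lambda_j\cJ(f_{jb})$ is smooth and homogeneous of degree one in $w_j$. It is therefore Lipschitz on the convex cone $\{\max_iw_j(x_i)\le C\min_iw_j(x_i)\}$, and $J^{\rm old}-J=O(e_t)$. The claim follows.

The {\L}ojasiewicz inequality \cite{Loj} states that near any point $z_0$ an analytic function satisfies $|\Lambda-\Lambda(z_0)|^\vartheta\le C\|\nabla\Lambda\|$ for some $\vartheta\in(0,1)$. Cover the compact set of limit points of the iterates by finitely many such neighborhoods. This gives $(\Lambda_t-\Lambda_\infty)^\vartheta\le Ce_t$ for large $t$. If $\Lambda_t=\Lambda_\infty$ for some $t\ge1$, the sequence is constant from then on. Otherwise, concavity and Lemma \ref{lem:decrease} give
\[
(\Lambda_t-\Lambda_\infty)^{1-\vartheta}-(\Lambda_{t+1}-\Lambda_\infty)^{1-\vartheta}\ge(1-\vartheta)\frac{\Lambda_t-\Lambda_{t+1}}{(\Lambda_t-\Lambda_\infty)^\vartheta}\ge\kappa e_t .
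\]
Hence $\sum_te_t<\infty$, which proves (ii). Part (iii) follows by continuity from $w^{(t+1)}-w^{(t)}\to0$ and $\widetilde H-H\to0$.
\end{proof}

\section{Failure of convergence under the normal reference rule}\label{sec:fail}

\subsection{Main results}

Throughout this section there is one block and $m=2$. The rule is \eqref{NR}, with any $\kappa_0>0$ and any $0<\gamma<2/(d+2)$; this range includes the usual exponent. The observations are independent with a density $g$ that does not depend on $n$.

The support of $g$ will consist of disjoint compact pieces, called \emph{clusters}. There are two major clusters, labeled $+$ and $-$, and $N$ minor clusters, labeled $1,\ldots,N$. Writing $E_a$ for the average over the observations in cluster $a$, put
\[
p_{aj}=E_aw_j,\qquad \alpha_{aj}=-E_a\log w_j,\qquad s_a=p_{a1}-p_{a2},\qquad s=(s_1,\ldots,s_N).
\]
Thus $s_a=1$ if cluster $a$ belongs entirely to the first component, and $s_a=-1$ if it belongs entirely to the second.

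\begin{theorem}\label{thm:cycle}
Let $d\ge2$ and $0<\eta<1/4$. There is a mixture $g=\frac12f_1+\frac12f_2$ of $C^\infty$ densities with disjoint compact supports, each made of one major and one minor cluster, with the following property. If the algorithm is started at the true labels, then with probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(i)] for each of the four points $v\in\{-1,1\}^2$,
\[
\liminf_{T\to\infty}\frac1T\#\{t\le T:|s^{(t)}-v|<\eta\}\ge\frac14-\eta;
\]
\item[(ii)] $\lambda^{(t)}$ does not converge, and no subsequence of $w^{(t)}$ converges to a fixed point;
\item[(iii)] no continuous function of the weights decreases strictly at every iteration that changes them.
\end{enumerate}
If $d\ge3$, then $f_1$ and $f_2$ can be taken to be product densities with $f_{1k}\ne f_{2k}$ for every $k$.
\end{theorem}

\begin{remark}
The mechanism is a pursuit. A cluster with Fisher information $J$ drifts toward the component with the smaller $\tr(JH_j)$. Acquiring a distant cluster stretches $H_j$ in one direction, and the factor $\lambda_j^{-\gamma}$ shrinks it in the others. In the example, cluster 1 is more sensitive to the stretching and leaves the component that holds cluster 2. Cluster 2 is more sensitive to the shrinking and joins the component that holds cluster 1.
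\end{remark}

To describe the dynamics, take $r\in\bR^N$ and $A\in\bR^{N\times N}$, and let $\phi_u$ be the flow on $[-1,1]^N$ of
\begin{equation}\label{ode}
\dot s_a=(1-s_a^2)F_a(s),\qquad F(s)=r+As .
\end{equation}
This is the general replicator equation for $N$ populations with two strategies and affine payoffs \cite{HS}. Along its solutions, $(1+s_a)/2$ and $(1-s_a)/2$ have the logarithmic growth rates
\[
\omega_{a1}(s)=(1-s_a)F_a(s),\qquad \omega_{a2}(s)=-(1+s_a)F_a(s).
\]
We say that the iterates \emph{follow \eqref{ode} within $\eps$} if, for some $\tau\in(0,\eps]$,
\begin{align}
|s^{(t+k)}-\phi_{k\tau}(s^{(t)})|&\le\eps &&\text{for all }t\ge0\text{ and }0\le k\tau\le1/\eps,\label{track}\\
\alpha_{aj}^{(t+1)}&\le\alpha_{aj}^{(t)}-\tau\{\omega_{aj}(s^{(t)})-\eps\}&&\text{for all }t\ge1,\ 1\le a\le N,\ j=1,2.\label{growth}
\end{align}
The second condition controls weights that are too small to be seen in the first. A starting array is \emph{admissible} if it is constant on each cluster, with $w_1=1$ on cluster $+$ and $w_2=1$ on cluster $-$.

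\begin{theorem}\label{thm:universal}
Let $d>N\ge1$. For every $A$, $r$ and $\eps>0$ there is a compactly supported $C^\infty$ density on $\bR^d$ with $N+2$ clusters such that, with probability tending to one, the iterates follow \eqref{ode} within $\eps$ from every admissible start.
\end{theorem}

We first analyze one iteration inside a cluster, then derive \eqref{ode}, and finally choose the clusters.

\subsection{One iteration inside a cluster}

For $0<\beta\le1$, let $\varphi_\beta$ be the density on $(-1,1)$ proportional to $\exp\{-\beta/(1-x^2)\}$. A \emph{bump} is the image of a product of $d$ such densities under an invertible affine map.

The variance of $\varphi_\beta$ is bounded away from zero. Its Fisher information is continuous in $\beta$ and, by lower semicontinuity, tends to infinity as $\beta\to0$. Hence there are $I_0$ and $L\ge1$ with the following property. For each $z\in\bR^d$ and each $J\succeq I_0I$, there is a bump with mean $z$, covariance $I$ and Fisher information $J$, supported in the open ball of radius $L$ about $z$. It is a product in an eigenbasis of $J$, each factor being determined by its eigenvalue. For diagonal $J$ we use the coordinate basis.

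Our densities $g$ will depend on a small parameter $\delta$. They are mixtures of fixed bumps with disjoint supports, deformed by affine maps within $O(\delta)$ of the identity. Put
\[
c=\kappa_0(n/2)^{-\gamma},\qquad\tau=c\delta,
\]
and consider bandwidths of the form
\begin{equation}\label{near}
H_j=cS_j,\qquad S_j=I+\delta B_j,\qquad\|B_j\|\le C .
\end{equation}
From now on, $C$, $\kappa$ and the constants in $O(\cdot)$ do not depend on $\delta$, $n$, $t$ or the weights. The symbol $o(1)$ denotes a bound that is uniform in the weights, in the $B_j$ and in $t$, and that tends to zero in probability as $n\to\infty$ with $\delta$ fixed.

In this subsection we fix a cluster and drop its index $a$ where possible. Let $g_a$ be its density, $J=\cJ(g_a)$, $n_a$ the number of its observations, $P$ their empirical measure, and
\[
\theta_j=\tfrac12\tr(B_jJ).
\]

\begin{lemma}\label{lem:fisher}
Let $g_a=\rho_1+\rho_2$, where $\rho_j\ge0$ has mass $p_j$. For small $\delta$,
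\[
\sum_j\tr\{S_j\cJ(\rho_j)\}\ge\sum_jp_j\tr(S_jJ)-C\delta^2p_1p_2 .
\]
\end{lemma}

\begin{proof}
Let $\psi=\nabla\log g_a$, and let $\|\cdot\|$ denote the norm of $L_2(g_a)$. A bounded, weakly differentiable $v$ with $\int vg_a=0$ satisfies
\begin{equation}\label{hardy}
\|v\|+\|v\psi\|\le C\|\nabla v\| .
\end{equation}
The bound on $\|v\|$ is the Poincar\'e inequality, which holds for every log-concave density \cite{Bobkov}. For the other term, use coordinates in which $g_a$ is a product. There $-\partial_k\psi_k\le\frac12\psi_k^2+C$. Since $\partial_kg_a$ vanishes on the boundary, integration by parts gives
\[
\|v\psi_k\|^2=-\int g_a(2v\psi_k\partial_kv+v^2\partial_k\psi_k)\le2\|v\psi_k\|\|\partial_kv\|+\tfrac12\|v\psi_k\|^2+C\|v\|^2 .
\]
This proves \eqref{hardy}, with a constant that is uniform over the affine deformations.

We may assume that $p_2\le\frac12$ and that both informations are finite. Put $u_j=(\rho_j/g_a)^{1/2}$, so that $\cJ(\rho_j)=\int g_a(u_j\psi+2\nabla u_j)(u_j\psi+2\nabla u_j)^T$. Because $u_1^2+u_2^2=1$, the cross terms cancel in $\cJ(\rho_1)+\cJ(\rho_2)$. Therefore
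\[
\sum_j\tr\{S_j(\cJ(\rho_j)-p_jJ)\}=4\sum_j\int g_a\nabla u_j^TS_1\nabla u_j+\delta\tr\{(B_2-B_1)(\cJ(\rho_2)-p_2J)\}.
\]
Write $u_2=\bar u+v$ with $\bar u=\int u_2g_a$, and let $e=\|\nabla u_2\|$. Then $p_2=\bar u^2+\|v\|^2$, and \eqref{hardy} shows that $\cJ(\rho_2)-p_2J=O(\sqrt{p_2}\,e+e^2)$. The last display is thus at least $2e^2-C\delta(\sqrt{p_2}\,e+e^2)\ge-C\delta^2p_2$.
\end{proof}

The next lemma transfers this inequality to the sample. Define
\[
\Psi(w)=\sum_j\big\{E(w_j\log w_j)+\cE(K_{H_j}*(w_jP))\big\}.
\]

\begin{lemma}\label{lem:entropy}
For all weights and all bandwidths \eqref{near},
\[
\cE(K_{H_j}*P)-\Psi(w)\le\tau\{\theta_j-p_1\theta_1-p_2\theta_2+C\delta p_1p_2+o(1)\}.
\]
\end{lemma}

\begin{proof}
Choose $c_0=n^{-\gamma'}$ with $\gamma<\gamma'<2/(d+2)$. Put $\hat g_u=K_{uI}*P$ and $\bar g_u=K_{uI}*g_a$. We first show that $\cJ(\hat g_{c_0})\to J$ in probability.

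Let $\mathbb E$ denote expectation over the sample, given $n_a$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get for $u\le1$
\[
0\le\cE(\bar g_u)-\mathbb E\,\cE(\hat g_u)=\mathbb E\int\hat g_u\log\frac{\hat g_u}{\bar g_u}\le\frac1{n_a}\int\sup_{x\in\operatorname{supp}g_a}K_{uI}(y-x)\,dy\le\frac C{n_au^{d/2}} .
\]
Two applications of \eqref{sandwich} now give
\[
\frac{c_0}4\,\mathbb E\tr\cJ(\hat g_{c_0})\le\mathbb E\{\cE(\hat g_{c_0})-\cE(\hat g_{c_0/2})\}\le\frac{c_0}4\tr J+\frac C{n_ac_0^{d/2}} .
\]
Since $nc_0^{1+d/2}\to\infty$, this yields $\mathbb E\tr\cJ(\hat g_{c_0})\le\tr J+o(1)$. On the other hand, $P\to g_a$ weakly almost surely, so $\liminf v^T\cJ(\hat g_{c_0})v\ge v^TJv$ for every $v$. Together these facts force each diagonal entry, in any orthonormal basis, to converge in probability. Hence $\cJ(\hat g_{c_0})\to J$, and \eqref{sandwich} gives
\begin{equation}\label{upper}
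\cE(K_{H_j}*P)-\cE(\hat g_{c_0})\le\tfrac c2\{\tr(S_jJ)+o(1)\}.
\end{equation}

Next, $K_{c_0I}*(w_jP)$ is $\hat g_{c_0}$ times a local average of $w_j$. Jensen's inequality therefore gives
\[
\sum_j\{E(w_j\log w_j)+\cE(K_{c_0I}*(w_jP))\}\ge\cE(\hat g_{c_0}).
\]
Combining this with \eqref{sandwich}, we obtain the first inequality in
\begin{align}
\Psi(w)-\cE(\hat g_{c_0})&\ge\frac c2\sum_j\tr\Big\{\Big(S_j-\frac{c_0}cI\Big)\cJ(K_{H_j}*(w_jP))\Big\}\nonumber\\
&\ge\frac c2\Big\{\sum_jp_j\tr(S_jJ)-C\delta^2p_1p_2-o(1)\Big\}.\label{lower}
\end{align}
For the second, take any sequence of weights and of matrices $S_j$ indexed by $n$. Along a subsequence, the $S_j$ converge and the measures $w_jP$ converge weakly to some $\rho_j$ with $\rho_1+\rho_2=g_a$. The smoothed measures have the same limits, and $c_0/c\to0$. Lower semicontinuity and Lemma \ref{lem:fisher} then exclude a violation by any fixed amount. Subtracting \eqref{lower} from \eqref{upper} finishes the proof.
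\end{proof}

We also need a Poincar\'e inequality for the sample. Let $X\sim P$, and let $U$ have the conditional density $K_{H_j}(\cdot-X)$. The symbol $E$ now also averages over $U$.

\begin{lemma}\label{lem:poincare}
For every function $\chi$ on the observations of the cluster and every bounded measurable $\bar\chi$ on $\bR^d$,
\[
E|\chi(X)-E\chi(X)|\le Cc^{-1/2}E|\chi(X)-\bar\chi(U)|+o(c)\max|\chi| .
\]
\end{lemma}

\begin{proof}
Use coordinates in which $g_a$ is a product, and partition $\bR^d$ into cubes $Q$ of side $\sqrt c$. Let $\pi(Q)=\int_Qg_a$, and call $Q$ \emph{heavy} if $\pi(Q)\ge(\log n)^2/n$. By Chernoff's bound, with probability tending to one, $\frac12\le P(Q)/\pi(Q)\le2$ for all heavy cubes. The other cubes have total $\pi$-mass $O(c^{-d/2}(\log n)^2/n)=o(c)$. By Markov's inequality their total $P$-mass is $o(c)$ as well.

Let $\chi_Q$ be the average of $\chi$ over the observations in $Q$, or zero if there are none. Let $\bar\chi_Q$ be the Lebesgue average of $\bar\chi$ over $Q$, and let $Q^*$ be the union of $Q$ and its $2d$ neighbors. Since $K_{H_j}(u-x)\ge\kappa c^{-d/2}$ for $u\in Q$ and $x\in Q^*$,
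\[
T:=E|\chi(X)-\bar\chi(U)|\ge\kappa\sum_QE\big[|\chi(X)-\bar\chi_Q|\,;X\in Q^*\big].
\]
By the triangle inequality,
\begin{equation}\label{cubes}
\sum_QE\big[|\chi(X)-\chi_Q|\,;X\in Q\big]+\sum_{Q\sim Q'}\min\{P(Q),P(Q')\}|\chi_Q-\chi_{Q'}|\le CT,
\end{equation}
where $Q\sim Q'$ means that the cubes are neighbors.

Draw a cube $Q$ from $\pi$, and obtain $Q^k$ by redrawing its $k$th coordinate. As $\pi$ is a product measure, the mean absolute deviation of $\chi_Q$ is at most $\sum_kE_\pi|\chi_Q-\chi_{Q^k}|$. Pairs containing a cube that is not heavy contribute $o(c)\max|\chi|$.

Along coordinate $k$, the cell probabilities $\pi_i$ form a unimodal sequence with $O(c^{-1/2})$ non-zero terms. Hence all cubes between two heavy ones are heavy. Moreover, the segment from $Q$ to $Q^k$ passes between cells $i$ and $i+1$ with probability at most
\[
2\min\Big\{\sum_{i'\le i}\pi_{i'},\sum_{i'>i}\pi_{i'}\Big\}\le Cc^{-1/2}\min\{\pi_i,\pi_{i+1}\}.
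\]
Telescoping along the segment and using the second sum in \eqref{cubes}, we bound the mean absolute deviation by $Cc^{-1/2}T+o(c)\max|\chi|$.

Now use $P(Q)\le2\pi(Q)$ on heavy cubes and the first sum in \eqref{cubes}. This gives a bound of the same form for $E|\chi(X)-E_\pi\chi_Q|$. Centering at $E\chi(X)$ instead costs at most a factor of two.
\end{proof}

The difference $\Delta_j=p_j-e^{-\alpha_j}\in[0,1]$ between the arithmetic and geometric means of $w_j$ measures how far $w_j$ is from being constant on the cluster. Put
\[
\Gamma(x)=\frac x{1+x}+\sqrt c\log(1+x).
\]
This function is concave, and for large $n$ it satisfies $0\le\Gamma\le2$ and $0<\Gamma'\le2$ on $[0,C/c]$. Apart from $\Gamma'$, primes refer to the updated weights.

\begin{lemma}\label{lem:step}
Assume \eqref{near} and $\lambda_1,\lambda_2\ge\frac14$. Then $w_j'\ge e^{-C/c}$. If $\alpha_j<\infty$, there is $G_j\ge0$ such that
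\begin{equation}\label{step}
\alpha_j'\le\alpha_j-G_j+\tau\{\theta_j-p_1'\theta_1-p_2'\theta_2+C\delta p_1'p_2'+o(1)\}.
\end{equation}
If, in addition, $w_j\ge e^{-C/c}$ on the cluster, then
\begin{equation}\label{dissipation}
\Gamma'(\alpha_j)G_j\ge\kappa c\Delta_j^2-o(c).
\end{equation}
\end{lemma}

\begin{proof}
The lower bound on $w_j'$ follows from $\min_iK_{H_j}(\cdot-x_i)\le f_j\le Cc^{-d/2}$ and the boundedness of the sample.

Put $\rho_j=(n/n_a)\lambda_jf_j$. Let $\hat\rho_j=K_{H_j}*(w_jP)\le\rho_j$ be the part of $\rho_j$ contributed by the cluster, and let $\hat\rho_j'=K_{H_j}*(w_j'P)$. The update is $w_j'=\exp(K_{H_j}*\log\rho_j)/Z_a$, with $Z_a=nZ/n_a$. We have $\hat\rho_j(u)=(K_{H_j}*P)(u)\,E[w_j(X)|U=u]$. It follows that
\[
\alpha_j'\le\alpha_j-G_j+\cE(K_{H_j}*P)+E\log Z_a,\qquad G_j:=E\log E[w_j(X)|U]-E\log w_j(X)\ge0 .
\]
Averaging $\log Z_a=K_{H_j}*\log\rho_j-\log w_j'$ with the weights $w_j'$, and using $\log x\le2(\sqrt x-1)$, gives
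\[
E\log Z_a+\Psi(w')=\sum_j\int\hat\rho_j'\log\frac{\rho_j}{\hat\rho_j'}
\le2\Big(\sum_j\int\sqrt{\hat\rho_j'\hat\rho_j}-1\Big)+2\sum_j\int\sqrt{\hat\rho_j'(\rho_j-\hat\rho_j)} .
\]
The first term on the right is non-positive by the Cauchy--Schwarz inequality. In the second, the two factors are sums of kernels centered in different clusters. The square root of a product of two such kernels has integral at most $e^{-\kappa/c}$, so this term is at most $4ne^{-\kappa/c}=o(c)$. Lemma \ref{lem:entropy}, applied to $w'$, now gives \eqref{step}.

For \eqref{dissipation}, let $y=\log w_j(X)-E[\log w_j(X)|U]$, so that $G_j=E\log E[e^y|U]$. A centered variable $y$ with $Ey^+=x$ satisfies $Ee^y\ge1+E(e^{y^+}-1-y^+)\ge e^x-x$. Also $\log(e^x-x)\ge\kappa x^2/(1+x)$ for $x\ge0$, and the last function is convex. Therefore
\[
G_j\ge\kappa\frac{(E|y|)^2}{1+E|y|}.
\]
If $\alpha_j=0$, then $\Delta_j=0$ and there is nothing to prove. Otherwise, convexity of the exponential and $w_j\le1$ give
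\[
w_j-e^{-\alpha_j}\le\frac{1-e^{-\alpha_j}}{\alpha_j}(\log w_j+\alpha_j)^+\le\frac2{1+\alpha_j}(\log w_j+\alpha_j)^+ .
\]
Hence $(1+\alpha_j)\Delta_j\le E|\log w_j+\alpha_j|$. Apply Lemma \ref{lem:poincare} to $\chi=\log w_j$, for which $\max|\chi|\le C/c$. With $x=\sqrt c(1+\alpha_j)$, it yields $E|y|\ge\kappa x(\Delta_j-o(1))^+$. Since $\Gamma'(\alpha_j)=c(1+x)/x^2$, inequality \eqref{dissipation} follows.
\end{proof}

\subsection{Reduction to the replicator equation}

Take $N+2$ bumps with covariance $I$ and disjoint supports. Let their means be $\mu,-\mu,z_1,\ldots,z_N$, and let their Fisher informations be $J_+,J_-,J_1,\ldots,J_N$. Define
\begin{equation}\label{matrixA}
Q_b=z_bz_b^T+\mu\mu^T-\gamma I,\qquad A_{ab}=-\tfrac14\tr(J_aQ_b),\qquad1\le a,b\le N .
\end{equation}
Assume that $A$ is invertible, and that some symmetric matrix $Y$ satisfies
\begin{equation}\label{lock}
\tr(J_+Y)<0<\tr(J_-Y),\qquad\tr(J_aY)=0\quad(1\le a\le N).
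\end{equation}
Then $J_1,\ldots,J_N$ are linearly independent. Given $r\in\bR^N$, we can thus choose $V_0$ in their span with
\[
r_a=-\tfrac14\tr\Big\{J_a\Big(V_0-\sum_b(z_b\mu^T+\mu z_b^T)\Big)\Big\}.
\]
Let $V=V_0+MY$ for a number $M>0$. Apply the map $x\mapsto\mu+(I+\delta V)^{1/2}(x-\mu)$ to the bumps $+$ and $1$, and leave the others unchanged. With $g_a$ denoting the resulting densities, set
\begin{equation}\label{density}
g=\frac12\Big(1-\frac{N\delta}2\Big)(g_++g_-)+\frac\delta2\sum_{a=1}^Ng_a .
\end{equation}

\begin{lemma}\label{lem:reduction}
Fix $M$ large enough, and let $\eps>0$. For every sufficiently small $\delta$, with probability tending to one, the iterates follow \eqref{ode} within $\eps$ from every admissible start. Moreover, \eqref{near} holds at all iterations, $w^{(t)}\ge e^{-C/c}$ for $t\ge1$, and
\begin{equation}\label{lambda}
\lambda_1^{(t)}=\frac12+\frac\delta4\sum_{a=1}^Ns_a^{(t)}+O(\delta^2).
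\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the bandwidths.} Call $w$ \emph{anchored} if $\alpha_{+,1}\le\delta^2$ and $\alpha_{-,2}\le\delta^2$. Since $1-x\le-\log x$, an anchored array has $p_{+,2},p_{-,1}\le\delta^2$. By the law of large numbers it satisfies \eqref{lambda} and
\[
\Sigma_1=I+\delta V+\delta\sum_{b=1}^NE_b\big[w_1(X)\{(X-\mu)(X-\mu)^T-I\}\big]+O(\delta^2).
\]
The same formula holds for $\Sigma_2$, with $0,w_2,-\mu$ in place of $V,w_1,\mu$. As $H_j=c(2\lambda_j)^{-\gamma}\Sigma_j$, condition \eqref{near} holds.

Apart from an $O(\delta)$ term, $B_1-B_2-MY$ is bounded independently of $M$. By \eqref{lock} we can fix $M$ so that, for small $\delta$, every anchored array satisfies
\begin{equation}\label{margin}
\theta_{+,2}-\theta_{+,1}\ge1,\qquad\theta_{-,1}-\theta_{-,2}\ge1 .
\end{equation}
If $w_1-w_2$ equals a constant $v_b$ on each minor cluster $b$, the expansions give
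\[
B_1-B_2=V-\sum_b(z_b\mu^T+\mu z_b^T)+\sum_bv_bQ_b+O(\delta).
\]
Hence, for any anchored $w$, any $v\in[-1,1]^N$ and $1\le a\le N$,
\begin{equation}\label{payoff}
|\theta_{a2}-\theta_{a1}-2F_a(v)|\le C\delta+C\sum_{b=1}^NE_b|w_1-w_2-v_b| .
\end{equation}

\emph{Step 2: the iterates stay anchored.} On cluster $+$ put $\xi=\alpha_1+\frac\tau2p_2$. Then $\alpha_1\le\xi\le2\alpha_1$ and $\xi^{(0)}=0$. As long as the iterates are anchored, \eqref{step} and \eqref{margin} give $\alpha_1'\le\alpha_1-G_1-\frac\tau2p_2'+o(\tau)$. Using \eqref{dissipation} and $1-e^{-\alpha_1}=p_2+\Delta_1$, we get
\[
\xi'\le\xi-G_1-\tfrac\tau2p_2+o(\tau)\le\xi-\kappa\tau(1-e^{-\alpha_1})^2+o(\tau).
\]
For large $n$, therefore, $\xi'\le\delta^2$ if $\xi\le\delta^2/2$, and $\xi'\le\xi$ if $\delta^2/2\le\xi\le\delta^2$. The same holds on cluster $-$ with the labels exchanged. By induction all iterates are anchored, and Lemma \ref{lem:step} applies at every step.

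\emph{Step 3: the weights are repeatedly almost constant on clusters.} For $t\ge1$, concavity of $\Gamma$ and Lemma \ref{lem:step} give
\[
\Gamma(\alpha_{aj}^{(t+1)})\le\Gamma(\alpha_{aj}^{(t)})-\kappa c(\Delta_{aj}^{(t)})^2+C\tau .
\]
Sum over $a$, over $j$, and over any $\lceil1/\tau\rceil$ consecutive iterations. Since $0\le\Gamma\le2$, at one of these iterations all the $\Delta_{aj}^2$ are at most $C\tau/c=C\delta$.

For a probability vector $q=(q_1,q_2)$ put $R_a(q,w)=E_a\sum_jq_j\log(q_j/w_j)$, omitting terms with $q_j=0$. The choice $q_j\propto e^{-\alpha_{aj}}$ gives $R_a=-\log(1-\Delta_{a1}-\Delta_{a2})$. Call an iteration \emph{flat} if each minor cluster has a $q$ with $R_a(q,w)\le C\sqrt\delta$. Iteration $0$ is flat. So every iteration comes at most $\lceil1/\tau\rceil$ steps after a flat one.

\emph{Step 4: comparison with the flow.} Start at a flat iteration $t_0$. In each minor cluster, let its vector $q$ evolve by
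\[
q_j'=q_j\{1-\tau(\theta_j-\bar\theta)\},\qquad\bar\theta=q_1\theta_1+q_2\theta_2,
\]
where the $\theta_j$ are those of the algorithm. By \eqref{step}, and by direct computation,
\begin{align*}
R(q,w')&\le R(q,w)+\tau\sum_j(q_j-p_j')(\theta_j-\bar\theta)+C\tau\delta,\\
R(q',w')&\le R(q,w')-\tau\sum_j(\theta_j-\bar\theta)\,E\,q_j\log(q_j/w_j')+C\tau^2 .
\end{align*}
Adding these inequalities, we obtain
\[
R(q',w')\le R(q,w)-\tau\sum_j(\theta_j-\bar\theta)\,E\big[q_j\log(q_j/w_j')-q_j+w_j'\big]+C\tau\delta .
\]
The two expectations are non-negative, and their sum is $R(q,w')\le R(q,w)+C\tau$. Thus
\[
R(q',w')\le(1+C\tau)R(q,w)+C\tau\delta .
\]

Let constants now depend on $\eps$. For $0\le\tau(t-t_0)\le2+1/\eps$ we get $R\le C\sqrt\delta$. Put $v_a=q_1-q_2$ in cluster $a$. Pinsker's inequality gives
\begin{equation}\label{pinsker}
E_a|w_1^{(t)}-w_2^{(t)}-v_a^{(t)}|\le C\delta^{1/4}.
\end{equation}
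By the definition of $q'$ and by \eqref{payoff},
\[
v_a'=v_a+\tfrac\tau2(1-v_a^2)(\theta_{a2}-\theta_{a1})=v_a+\tau\{(1-v_a^2)F_a(v)+O(\delta^{1/4})\}.
\]
This is a perturbed Euler scheme for \eqref{ode}. By Gronwall's inequality and \eqref{pinsker}, $s^{(t)}$ is within $C\delta^{1/4}$ of $\phi_{\tau(t-t_0)}(s^{(t_0)})$ on this time interval. The flow is Lipschitz on bounded time intervals, so Step 3 yields \eqref{track} for small $\delta$.

The same estimates show that $\theta_j-p_1'\theta_1-p_2'\theta_2=-\omega_{aj}(s)+O(\delta^{1/4})$ at every iteration. Substituting this in \eqref{step} gives \eqref{growth}.
\end{proof}

\subsection{Choice of the clusters}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
After a small perturbation of $A$ and a reduction of $\eps$, we may assume that $A$ is invertible. Enlarge $L$ so that $10L^2>\gamma N$. Take $\mu=Le_1$ and $z_b=3Le_b$, where the $e_k$ are the coordinate vectors. The means are then at least $2L$ apart. For $J=\diag(y_1,\ldots,y_d)$,
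\[
\tr(JQ_b)=9L^2y_b+L^2y_1-\gamma\sum_ky_k .
\]
Because $d>N$, this linear map from $\bR^d$ to $\bR^N$ is onto. Its kernel contains a positive vector: take $y_1=\cdots=y_N=1$, and let the other entries sum to $10L^2/\gamma-N$.

Adding a large multiple of that vector, we find diagonal matrices $J_a\succeq(I_0+1)I$ that satisfy \eqref{matrixA}. Again because $d>N$, there is a diagonal $Y$ of norm one with $\tr(J_aY)=0$ for all $a\le N$. Then $J_\pm=J_1\mp Y$ satisfy \eqref{lock}, and Lemma \ref{lem:reduction} applies.
\end{proof}

For Theorem \ref{thm:cycle} we use a planar system whose solutions spiral out to the boundary of the square. Let $N=2$, $r=0$, and suppose that
\begin{equation}\label{signs}
0<A_{11}<-A_{12},\qquad0<A_{22}<A_{21}.
\end{equation}
Put
\[
\varrho=\min\Big\{\frac{|A_{12}|-A_{11}}{|A_{12}|+A_{11}},\ \frac{A_{21}-A_{22}}{A_{21}+A_{22}}\Big\}.
\]

\begin{lemma}\label{lem:planar}
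For every $\eta>0$ there is $\eps>0$ with the following property. Suppose that the iterates follow \eqref{ode} within $\eps$, that $s^{(0)}$ is a corner of $[-1,1]^2$, and that the weights are bounded away from zero for $t\ge1$. Then $\inf_{t\ge1}\|w^{(t+1)}-w^{(t)}\|>0$. Moreover, $s^{(t)}$ visits the $\eta$-neighborhood of each corner with lower frequency at least $\varrho^3/4-\eta$.
\end{lemma}

\begin{proof}
The function $W=(1-s_1^2)^{A_{21}}(1-s_2^2)^{|A_{12}|}$ vanishes exactly on the boundary of the square. Along the flow,
\[
\dot W=-2W\,(A_{11}A_{21}s_1^2+|A_{12}|A_{22}s_2^2).
\]
So $W(\phi_u(s))\le e^{-\kappa u}W(s)$ whenever $W(s)\le\frac12$. Apply \eqref{track} on successive blocks of $\lceil1/\tau\rceil$ steps, and use the uniform continuity of $W$. This shows that $\sup_tW(s^{(t)})$ has a bound that tends to zero with $\eps$. The sequence thus stays near the boundary.

On the boundary, $\max_{a,j}\omega_{aj}>0$. Indeed, if all $\omega_{aj}(s)\le0$, then $s_a=\operatorname{sign}F_a(s)$ whenever $F_a(s)\ne0$. By \eqref{signs}, $|s_1|=1$ then forces $s_2=s_1$, while $|s_2|=1$ forces $s_1=-s_2$. No boundary point satisfies both implications. For small $\eps$, \eqref{growth} therefore shows that at every step $t\ge1$ some $\alpha_{aj}$ falls by at least $\kappa\tau$. As the weights are bounded away from zero, the first assertion follows.

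Suppose that the second assertion fails at some corner for a sequence $\eps\to0$. For each $\eps$, take a weak limit of the occupation measures of $s^{(t)}$ along times that realize the lower frequency. Let $\nu$ be a weak limit of these limits. Then $\nu$ gives that corner mass at most $\varrho^3/4-\eta$.

The measure $\nu$ is carried by the boundary, and by \eqref{track} it is invariant under $\phi_1$. The flow is strictly monotone on each open edge, so $\nu$ is carried by the corners. Summing \eqref{growth} and using $0\le\alpha_{aj}^{(t)}<\infty$ gives $\int\omega_{aj}\,d\nu\le0$ for all $a$ and $j$. For $a=1$ and $j=2$ this reads
\[
(|A_{12}|-A_{11})\,\nu(1,1)\le(|A_{12}|+A_{11})\,\nu(1,-1).
\]
Together, the four inequalities show that in the cyclic order $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$, each corner has at least $\varrho$ times the mass of its predecessor. Some corner has mass at least $\frac14$. Hence all have mass at least $\varrho^3/4$, which is a contradiction.
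\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Take $N=2$, $r=0$, $\mu=Le_1$, $z_1=3Le_1$ and $z_2=-5Le_1$. Then $Q_b=\diag(y_b,-\gamma,\ldots,-\gamma)$, with $y_1=10L^2-\gamma$ and $y_2=26L^2-\gamma$. For a small $\zeta>0$, choose positive numbers $u_{a2},\ldots,u_{ad}$ with sum $y_a+\zeta$. Let $J_a=K\diag(\gamma,u_{a2},\ldots,u_{ad})$, where $K$ is so large that $J_a\succeq(I_0+1)I$. Formula \eqref{matrixA} gives
\[
A=\frac{K\gamma}4\begin{pmatrix}\zeta&\zeta-16L^2\\ \zeta+16L^2&\zeta\end{pmatrix}.
\]
For small $\zeta$ this matrix is invertible, satisfies \eqref{signs}, and has $\varrho^3/4\ge1/4-\eta/2$.

It remains to arrange \eqref{lock}. If $d=2$, take $Y=e_1e_2^T+e_2e_1^T$ and $J_\pm=I_0(2I\mp Y)$. If $d\ge3$, choose the vectors $(u_{1k})_k$ and $(u_{2k})_k$ linearly independent, with $u_{1k}\ne u_{2k}$ for all $k$. Then some diagonal $Y$ with $Y_{11}=1$ has $\tr(J_1Y)=\tr(J_2Y)=0$. We take $J_+=J_1-e_1e_1^T$ and $J_-=J_2+e_1e_1^T$.

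The density \eqref{density} equals $\frac12f_1+\frac12f_2$, where
\[
f_1=(1-\delta)g_++\delta g_1,\qquad f_2=(1-\delta)g_-+\delta g_2 .
\]
For $d\ge3$ the matrix $V$ is diagonal, and the two bumps in each $f_j$ are products that differ only in their first factor. So each $f_j$ is a product density. The first marginals of $f_1$ and $f_2$ have disjoint supports. Their other marginals have different Fisher informations after standardization.

The true labels form an admissible start with $s^{(0)}=(1,-1)$. Lemma \ref{lem:reduction} and Lemma \ref{lem:planar}, the latter applied with $\eta/2$, give (i). By \eqref{lambda}, $\lambda^{(t)}$ does not converge. The iterates stay in a compact set on which the iteration is continuous, and their increments are bounded away from zero. So none of their limit points is fixed, which proves (ii).

Finally, a function as in (iii) would converge along the iterates. It would then take the same value at a limit point and at the image of that point. The limit point would be fixed, contradicting (ii).
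\end{proof}

\begin{remark}
In this example $l$ stays bounded for fixed $n$, while $D(w^{(t)}|w^{(t+1)})$ is bounded away from zero. By \eqref{loss}, in the long-run average the bandwidth updates cancel all of the descent made by the MM steps.
\end{remark}

\section{Conditionally independent marginals}\label{sec:product}

Lemma \ref{lem:planar} also applies to the algorithm of \cite{LHC}. Here we construct the samples directly, and we do not claim that they are typical of a correctly specified model.

\begin{theorem}\label{thm:product}
Let $d\ge2$ and $m=2$, and use one-dimensional blocks with Silverman's rule \eqref{silverman}. For every large $n$ there are a non-empty open set of samples in $\bR^{nd}$ and a starting partition for which $\lambda^{(t)}$ does not converge and no subsequence of $w^{(t)}$ converges to a fixed point.
\end{theorem}

\begin{proof}
Write $[v]$ for the unit mass at $v$. The laws $\pi_1=\frac12[-1]+\frac12[1]$ and $\pi_2=\frac{16}{25}[-\frac34]+\frac9{25}[\frac43]$ both have mean zero and variance one. Put
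\[
\nu_j=\pi_j\otimes\big(\tfrac9{10}\pi_j+\tfrac1{20}[\tfrac12]+\tfrac1{20}[-\tfrac12]\big)\otimes\pi_1^{\otimes(d-2)}.
\]
Let $\beta=\frac{6d}5-\frac{79}{37}>0$, $m_1=1$ and $m_2=1+\beta$. Define $z>0$ by $z^2=40+2\beta-\beta/m_2$, and set
\[
y_1=(0,\tfrac12,1,\ldots,1),\qquad y_2=(z,-\tfrac12,1,\ldots,1).
\]
Consider the law proportional to $\nu_1+\nu_2+\delta m_1[y_1]+\delta m_2[y_2]$. Allocate the $n$ observations to its atoms with the right frequencies up to $O(1/n)$, and place each at distance less than $1/n$ from its atom. Such samples form an open set.

The observations near $y_1$ and $y_2$ are the minor clusters. Start with $\nu_j$ and $y_j$ assigned to component $j$. Let $\epsilon_j$ be the average weight that the observations belonging to $\nu_j$ give to the other component, and suppose that $\epsilon_1,\epsilon_2\le\delta^2$. Then component $j$ has the atom frequencies of $\nu_j$ up to $O(\delta)$. All its interquartile ranges are at least $2-o(1)$, and its standard deviations are at most $1+O(\delta)$. So the minimum in \eqref{silverman} is $\sigma_{jk}$.

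Let $\mu_{jk}(v)$ be the fraction of component $j$ whose $k$th coordinate is near $v$. We claim that an observation near the atom $x$ receives the weights
\begin{equation}\label{discrete}
w_j'\propto\lambda_j^{1+d/5}\prod_k\frac{\tilde\mu_{jk}}{\sigma_{jk}},\qquad(1-o(1))\mu_{jk}(x_k)\le\tilde\mu_{jk}\le\mu_{jk}(x_k)+o(1).
\end{equation}
To see this, write $h=h_{jk}$. Moving all observations to their atoms changes the smoothed log-density by $O(1/(nh^2))=o(1)$. After the move, for a standard normal $\xi$, we have $f_{jk}(v+h\xi)=K_{h^2}(h\xi)\{\mu_{jk}(v)+T\}$. The remainder $T\ge0$ comes from the other atoms and satisfies $E\sqrt T\le\epsilon':=Ce^{-\kappa/h^2}$. Since $\log(1+x)\le\sqrt x$,
\[
\log\mu_{jk}(v)\le E\log\{\mu_{jk}(v)+T\}\le\log\{\mu_{jk}(v)+\epsilon'\}+\sqrt{\epsilon'}.
\]
Together with $E\log K_{h^2}(h\xi)=-\log(h\sqrt{2\pi e})$, this proves \eqref{discrete}.

Near an atom $x$ of $\nu_1$, \eqref{discrete} gives $w_2'\le(1+O(\delta))\prod_k\mu_{2k}(x_k)/\nu_1(x)+o(1)$. Averaging over $\nu_1$, whose marginals we denote by $\nu_{1k}$, we obtain
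\[
\epsilon_1'\le(1+O(\delta))\prod_k\mu_{2k}(\operatorname{supp}\nu_{1k})+o(1)\le\big(\tfrac1{10}+O(\delta)\big)\epsilon_1+o(1).
\]
The same bound holds for $\epsilon_2$. Hence $\epsilon_1,\epsilon_2\le\delta^2$ at all iterations.

The first coordinate of $y_a$ is shared with no other atom. So near $y_a$ we have $w_j'\propto\tilde p_{aj}e^{u_{aj}}$, where $(1-o(1))p_{aj}\le\tilde p_{aj}\le p_{aj}+o(1)$ and
\[
u_{aj}=\frac d5\log\lambda_j+\sum_{k\ge2}\log\mu_{jk}(y_{ak})-\sum_k\log\sigma_{jk}.
\]
Up to $O(\delta^2)$, component $j$ is proportional to $\nu_j+\delta\sum_bm_bp_{bj}[y_b]$, with the same factor for both $j$. Without the added masses, $u_{a1}=u_{a2}$. The second coordinate of $\nu_j$ has variance $37/40$. For both $j$, the derivative of $u_{aj}$ with respect to the mass added at $y_b$ is therefore
\[
\frac d5+(20\cdot1_{a=b}-1)+(d-2)-\frac12(y_{b1}^2-1)-\frac12\Big(\frac{10}{37}-1\Big)=20\cdot1_{a=b}+\beta-\frac{y_{b1}^2}2 .
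\]
It follows that
\[
u_{a1}-u_{a2}=\delta(As)_a+O(\delta^2),\qquad A=\begin{pmatrix}20+\beta&\beta/2-20(1+\beta)\\ \beta&\beta/2\end{pmatrix},
\]
and this matrix satisfies \eqref{signs}.

With $\tau=\delta/2$ we obtain $s_a'=s_a+\tau(1-s_a^2)(As)_a+O(\delta^2)$, which gives \eqref{track} for small $\delta$. On cluster $a$ we also obtain $w_j'\ge p_{aj}\exp\{\tau\omega_{aj}(s)-C\delta^2\}$. This gives \eqref{growth}, because $p_{aj}\ge e^{-\alpha_{aj}}$. For fixed $n$ the probabilities and bandwidths stay in compact sets of positive numbers, so the weights are bounded away from zero for $t\ge1$. Lemma \ref{lem:planar} applies. Since $\lambda_1=\frac12+\frac\delta4(m_1s_1+m_2s_2)+O(\delta^2)$, we conclude as in the proof of Theorem \ref{thm:cycle}.
\end{proof}

\section{Conclusion}

Whether the smoothed likelihood algorithm converges with updated bandwidths depends on the updating rule. The likelihood responds to a bandwidth through Fisher information, whereas the normal reference rule responds to the weights through mass and second moments. In \eqref{matrixA} these two responses can be chosen independently, which is why the matrix $A$ can be arbitrary. The information rule uses the same quantity on both sides, and it restores both descent and convergence.

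The results have limits. All kernels are Gaussian. The counterexamples use small separated clusters and a large sample size that we have not quantified, so they do not indicate how often oscillation occurs in practice. Plug-in selectors such as that of \cite{DH}, which \cite{Levine} uses to set the fixed bandwidths, are not covered. Theorem \ref{thm:converge} concerns the iterations on a given sample and does not assert statistical consistency of the limit.

Two questions seem natural to study next. The first is how $c$ and $\epsilon$ should be calibrated in the information rule. The second is whether Silverman's rule converges locally, with high probability, when the algorithm imposes conditional independence and the data really follow an identifiable model of that form.

\end{document}
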